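\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Energy and linear waiting costs under speed scaling:\\ a short proof of the reduction to concave scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs available at time zero share one processor, which draws power $s^\alpha$ at speed $s$, where $\alpha>1$. V\'asquez showed that minimizing energy plus weighted completion time is equivalent to the scheduling problem $1||\sum w_i t_i^{(\alpha-1)/\alpha}$. We prove this by integrating one inequality between an arithmetic and a geometric mean. The same inequality shows that his cost sharing mechanism is strategyproof when the job order is fixed in advance. With the order that is optimal for the users' announcements, it is not.
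\end{abstract}

\section{Introduction}

A processor saves energy by slowing down, and its users pay for the saving with longer waits. V\'asquez \cite{Vasquez} models this conflict as a game, in which a regulator chooses the speed of one machine and the order of the jobs, and bills the users for the energy. His central result \cite[Theorem~3]{Vasquez} concerns users whose utility decreases linearly with time. For them, maximizing the total welfare is equivalent to a sequencing problem with a concave cost on a machine of constant speed.

The proofs of this equivalence in \cite{Vasquez,DJV}, and of its variant with an energy budget in \cite{MV}, give each job a constant speed and then solve the optimality conditions of a convex program. Here we compare, at each instant, the rate at which cost accrues with the rate at which work is done. Integrating the comparison gives the concave objective directly, for arbitrary speed functions, and its case of equality gives the optimal speeds. No result from scheduling or convex programming is needed.

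The comparison also replaces the calculation behind the strategyproofness result \cite[Theorem~4]{Vasquez}. That calculation keeps the job order fixed. We prove the result under this assumption, and show by an example that the assumption cannot be dropped. The separate results of \cite{Vasquez} on users with deadlines, called type A there, are not treated in this note.

\section{General Model}

We use the model of \cite{Vasquez}. Each user $i\in\{1,\dots,n\}$ owns a job, available at time zero, with a publicly known workload $w_i>0$. A \emph{schedule} consists of an order of the jobs and a measurable speed function $s\colon[0,\infty)\to[0,\infty)$ that completes all of them. Whenever an order is fixed, we number the jobs along it. The completion times $0=t_0<t_1<\dots<t_n$ and the energy $E(s)$ then satisfy
\[
\int_{t_{k-1}}^{t_k}s(t)\,\mathrm{d}t=w_k,
\qquad
E(s)=\int_0^\infty s(t)^\alpha\,\mathrm{d}t .
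\]
The exponent $\alpha>1$ is arbitrary, and we write
\[
\beta:=\frac{\alpha-1}{\alpha},
\qquad
\kappa:=\alpha^{1/\alpha}\beta^{-\beta}=\alpha(\alpha-1)^{-\beta}.
\]

\subsection{Properties of cost sharing mechanisms}

A mechanism collects an announcement from every user, selects a schedule and charges an amount $C_i$ to user $i$. It is \emph{budget-balanced} if $\sum_i C_i=E(s)$. As in \cite{Vasquez}, it is \emph{strategyproof} if no user gains by lying while all others tell the truth. A stronger property is that the truth is \emph{strictly dominant}: every lie makes the liar worse off, whatever the others announce.

\subsection{Users}

A user $i$ of \emph{type B} has a constant utility $U_i$ for being served and a private penalty $p_i>0$ per unit of time. The welfare of this user is
\[
W_i:=U_i-p_it_i-C_i,
\]
and the total welfare is $\sum_i W_i$. Throughout, all users participate. This is also the setting of \cite{Vasquez}, where the utilities are assumed large enough for full participation to be optimal.

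\section{Type B users}

Both theorems below rest on one inequality. For $x\ge0$ and $P>0$, the inequality of arithmetic and geometric means, with weights $1/\alpha$ and $\beta$, gives
\begin{equation}\label{eq:amgm}
x^\alpha+P\;=\;\frac1\alpha\,(\alpha x^\alpha)+\beta\,\frac P\beta
\;\ge\;(\alpha x^\alpha)^{1/\alpha}\Bigl(\frac P\beta\Bigr)^{\beta}
\;=\;\kappa P^\beta x .
\end{equation}
Equality holds exactly when $\alpha x^\alpha=P/\beta$, that is, when $(\alpha-1)x^\alpha=P$. In words: while the waiting users have total penalty $P$, each unit of work costs at least $\kappa P^\beta$.

\subsection{Optimization problem}

Suppose that the regulator knows the penalties. In the problem $1||\sum w_it_i^\beta$, jobs with processing times $p_i>0$ and weights $w_i>0$ are to be ordered on a machine of unit speed, so as to minimize the weighted sum of the $\beta$-th powers of their completion times.

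\begin{theorem}[{\cite[Theorem 3]{Vasquez}}]\label{thm:opt}
Let all users be of type B and participate, and let the charges be budget-balanced. For every order of the jobs, the maximum total welfare over all speed functions is
\[
\sum_{i=1}^n U_i-\kappa F,
\]
where $F$ is the cost of the reversed order in $1||\sum w_it_i^\beta$. Hence maximizing the total welfare is equivalent to $1||\sum w_it_i^\beta$: an order is optimal for one problem if and only if its reverse is optimal for the other.
\end{theorem}

\begin{proof}
By budget balance, the total welfare is $\sum_iU_i$ minus the cost $E(s)+\sum_ip_it_i$. Fix an order. Between $t_{k-1}$ and $t_k$ the unfinished jobs are $k,\dots,n$, so the waiting cost accrues at rate $P_k:=p_k+\dots+p_n$. By \eqref{eq:amgm},
\begin{equation}\label{eq:main}
E(s)+\sum_{i=1}^np_it_i
\;\ge\;\sum_{k=1}^n\int_{t_{k-1}}^{t_k}\bigl(s^\alpha+P_k\bigr)\,\mathrm{d}t
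\;\ge\;\kappa\sum_{k=1}^nP_k^\beta\int_{t_{k-1}}^{t_k}s\,\mathrm{d}t
\;=\;\kappa\sum_{k=1}^nw_kP_k^\beta .
\end{equation}
Equality holds if each job $k$ runs at speed $(P_k/(\alpha-1))^{1/\alpha}$ and the machine stops after the last job. Finally, $P_k$ is the completion time of job $k$ when the processing times $p_n,\dots,p_1$ are executed in this order at unit speed, so the last sum is $F$.
\end{proof}

The two problems have the same input $(w,p)$, and in either direction the reduction only reverses the order. The speeds are given by the formula in the proof.

The closest earlier proof is that of D\"urr, Je\.z and V\'asquez \cite[Theorem~1]{DJV}, which completes the one in \cite{Vasquez}. Following Yao, Demers and Shenker \cite{YDS}, it restricts each job to a constant speed. It then solves the first order conditions in the execution lengths, checks that the Hessian is positive definite, and substitutes the solution back into the objective. None of these four steps occurs above. In particular, the existence of an optimum and the optimality of a constant speed for each job are consequences of \eqref{eq:main}.

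The ingredients of \eqref{eq:main} are known. Megow and Verschae \cite{MV} write weighted completion time as the integral of the unfinished weight, and trace this view to Eastman, Even and Isaacs \cite{EEI}. Inequality \eqref{eq:amgm} is a form of Young's inequality, a standard tool in online speed scaling, where power proportional to the number or weight of the unfinished jobs is a standard rule \cite{AF,BPS}. Minimizing the cost of one unit of work is also a familiar way to bound the optimum from below in that literature. See for instance \cite[Section~1.3]{Khanna}, which uses the case $P=1$ and credits its earlier use to Vaze and Nair. What we add is the observation that this bound, applied with the unfinished weight, is by itself a complete proof of the reduction and of Theorem~\ref{thm:mech} below.

Independently of \cite{Vasquez}, Megow and Verschae \cite{MV} obtained the reduction for minimizing $\sum_ip_it_i$ under an energy budget $B>0$, by means of the Karush--Kuhn--Tucker conditions. This version also follows from \eqref{eq:main}. Fix an order and multiply all penalties by $\lambda:=(\alpha-1)(B/F)^{1/\beta}$. Then \eqref{eq:main} reads $E(s)+\lambda\sum_ip_it_i\ge\alpha B$, and the schedule that attains equality has energy $\sum_kw_k(\lambda P_k/(\alpha-1))^\beta=B$. The minimum of $\sum_ip_it_i$ within the budget is therefore $(\alpha-1)B/\lambda=B(F/B)^{1/\beta}$, which increases with $F$.

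\subsection{Mechanism design problem}

Now the regulator sees only announced penalties $\hat p_i>0$. Given an order, put $\hat P_k:=\hat p_k+\dots+\hat p_n$. Mechanism X of \cite{Vasquez} runs job $k$ at speed $s_k$ for a time $\ell_k$, and charges $C_j$ to user $j$, where
\[
(\alpha-1)s_k^\alpha=\hat P_k,
\qquad
\ell_k=\frac{w_k}{s_k},
\qquad
C_j=\sum_{k=1}^j\bigl(\alpha s_k^\alpha-\hat p_j\bigr)\ell_k .
\]

\begin{theorem}[{\cite[Theorem 4]{Vasquez}, for a fixed order}]\label{thm:mech}
If the order does not depend on the announcements, then the truth is strictly dominant for every type B user in mechanism X. In particular, the mechanism is then strategyproof.
\end{theorem}

\begin{proof}
Fix a user $j$ and the announcements of the others. For $k\le j$, the number $R_k:=\hat P_k-\hat p_j+p_j$ is positive and does not depend on $\hat p_j$. Since $\alpha s_k^\alpha=s_k^\alpha+\hat P_k$ and $t_j=\ell_1+\dots+\ell_j$, inequality \eqref{eq:amgm} gives
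\[
U_j-W_j\;=\;p_jt_j+C_j\;=\;\sum_{k=1}^j\bigl(s_k^\alpha+R_k\bigr)\ell_k
\;\ge\;\kappa\sum_{k=1}^jw_kR_k^\beta .
\]
The right-hand side does not depend on $\hat p_j$. It is attained exactly when $\hat P_k=R_k$ for all $k\le j$, that is, when $\hat p_j=p_j$.
\end{proof}

The mechanism of \cite{DJV} explicitly fixes the order. It uses the same speeds and charges user $j$ the amount $\alpha(E(s)-E_{-j})-\hat p_jt_j$, where $E_{-j}$ is the energy it would spend without job $j$. This differs from $C_j$ by $\alpha\sum_{k>j}s_k^\alpha\ell_k-\alpha E_{-j}$, which does not depend on $\hat p_j$. So Theorem~\ref{thm:mech} also yields the truthfulness result \cite[Theorem~2]{DJV}, without the derivatives computed in \cite[Lemma~1]{DJV}.

In \cite{Vasquez}, mechanism X is defined with the order that is optimal for the announcements, although the proof there holds the order constant. With that definition the mechanism is not strategyproof, for any $\alpha>1$. Take two jobs of workload $1$. By Theorem~\ref{thm:opt}, the job with the larger announced penalty runs first. Let $p_1=1+\varepsilon$ and $p_2=1$ with $\varepsilon>0$, and let user $1$ be truthful. If user $2$ is truthful as well, job $2$ runs last, and the display in the last proof gives
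\[
U_2-W_2=\kappa\bigl((2+\varepsilon)^\beta+1\bigr).
\]
If user $2$ announces $1+2\varepsilon$, job $2$ runs first, at the speed $v$ given by $(\alpha-1)v^\alpha=2+3\varepsilon$, and
\[
U_2-W_2=\frac{v^\alpha+2+\varepsilon}{v}<\frac{v^\alpha+2+3\varepsilon}{v}=\kappa(2+3\varepsilon)^\beta .
\]
For small $\varepsilon$ the second value is smaller than the first, so the lie is profitable.

\end{document}
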